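# Reconstruction of training samples from the combinatorics of loss surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss surface of a ReLU network is glued from polynomial pieces, one for each activation pattern that some weight produces on the training set. Sannai recovered the training inputs from the equations of the walls between these pieces. We ask how much survives when every number is erased and only the list of patterns remains. Consider $M$ samples and a network of width $m\ge M$ with a fixed number, at least three, of hidden layers. We prove that the list determines the inputs, up to a linear map and positive scalars, with error $2^{-\Theta(\min(mM,\,M^3))}$. The reconstruction holds for every training set in general position in a half-space, provided $M$ is at least four times the input dimension. The matching lower bound holds for every reconstruction method. Thus each coordinate leaks a number of bits that grows linearly with the width and then stops at order $M^3$. For $m<M$ the exponent is $m^2$ up to a logarithmic factor. As a consequence, the training set is nearly rigid under deformations that move the singular set of the loss by an isotopy.

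## 1 Introduction

A loss function is built from private data, so one would like to know which of its features must be kept secret. Sannai [13] showed that for ReLU networks the nonsmooth points are such a feature. They lie on algebraic walls, and the training inputs appear, up to scalars, as coefficients in the equations of some of these walls.

A natural remedy is to conceal where the walls are. The following example suggests that this works. Take inputs $a_i=(1,t_i)$ with $t_1<\dots<t_M$ and one hidden layer. A node is active on an initial or a final segment of the samples, and every such segment occurs. The list of possible activation patterns therefore reveals the order of the $t_i$ and nothing else.

We show that this fails for deep networks. With three hidden layers and large width, the same list determines the $t_i$, up to a Möbius transformation, to order $M^3$ binary digits. We also show that no width gives more than order $M^3$ digits.

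The main construction is an activation pattern that can occur only if a cross-ratio of the inputs is smaller than a prescribed fraction (Theorem 2.2). It uses some of the training samples as the memory of an arithmetic computation. The lower bound counts how often the list can change along a line of training sets (Theorem 2.3).

### 1.1 Related work

**Leakage problem.** Besides the loss function [13], training data have been reconstructed from gradients [15] and from trained weights [8, 9]. These methods start from real numbers that depend on the data. Our observer receives a finite set of sign matrices and sees no weights, gradients or loss values.

**Loss surfaces.** The division of weight space by activation patterns is studied in [10, 11, 13]. For one hidden layer, Karhadkar, Murray, Tseran and Montúfar [10] describe the nonempty regions by the oriented matroid of the inputs. They note that the number of regions is the same for all data in general position. We know of no earlier bound on how finely the regions of a deep network depend on the data.

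**Real algebraic geometry.** Encoding arithmetic in sign conditions goes back to von Staudt, Mnëv [12] and Shor [14]. Related encodings show that training is $\exists\mathbb R$-complete [4]. In those reductions the instance is designed, whereas our training set is given.

The closest result is due to Goaoc and Padrol [6]. They add $C(P)\log(1/\varepsilon)$ points to a configuration $P$ so that the enlarged order type determines $P$ within $\varepsilon$, up to an affine map. We borrow their plan of trapping an invariant between two rational numbers. In our problem no point may be added, and we obtain an exponent that is cubic, rather than linear, in the number of points used.

Our lower bound combines the estimate of Basu, Pollack and Roy [3] and the layer-by-layer counting of Bartlett, Maiorov and Meir [2] with a reduction of the width.

### 1.2 Contribution

As in [13], the network is fully connected and has no biases. It has $d\ge2$ inputs, $h$ hidden layers of width $m$, and a linear output layer. For training samples $(a_i,b_i)$, $1\le i\le M$, and a weight $w\in\mathbb R^N$, the loss is
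$$E(w)=\tfrac12\sum_i\|b_i-F_w(a_i)\|^2 .$$
Let $A\in\mathbb R^{d\times M}$ have columns $a_i$, and put
$$H_0=A,\qquad Z_l=W_lH_{l-1},\qquad H_l=\max(Z_l,0)\qquad(1\le l\le h).$$

The *pattern* of $w$ is $(\operatorname{sign}Z_1,\dots,\operatorname{sign}Z_h)$. It is *regular* if it has no zero entry and every sample has an active node in every hidden layer. The *type* of $A$ is the set of all patterns that $A$ realizes as $w$ varies.

Replacing each $a_i$ by $c_iga_i$, with $g\in GL_d(\mathbb R)$ and $c_i>0$, does not change the type. We therefore measure errors modulo these changes.

We say that $A$ is in *general position* if any $d$ inputs are independent. A *frame* is a tuple $F=(f_0,\dots,f_d)$ of distinct indices. In general position there is a unique $g$ such that $ga_{f_j}$ is a positive multiple of $e_j$ for $j\ge1$ and $ga_{f_0}\in\{\pm1\}^d$. Put
$$\hat a_i=\frac{ga_i}{\|ga_i\|_\infty},\qquad \operatorname{dist}_F(A,A')=\max_i\|\hat a_i-\hat a_i'\|_\infty .$$
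This distance vanishes exactly when $A$ and $A'$ differ by a linear map and positive scalars.

We call $A$ *admissible* if it is in general position and some linear functional $\ell$ is positive on all inputs. The second condition holds, for example, for nonnegative features. A *height function* is a quotient $\theta/\ell$, with $\theta$ linear and $\ell$ as above, that takes distinct values on the inputs. A frame is *central* if, for some height function, it avoids the $\lfloor M/4\rfloor$ highest and the $\lfloor M/4\rfloor$ lowest inputs.

Throughout we assume $m\ge\max(d,200)$ and $M\ge\max(4d,200)$. Every admissible $A$ then has a central frame. Put
$$B=\min(m^2,\ mM,\ M^3).$$

**Theorem 1.1.** *Let $h\ge3$. There are an absolute constant $c>0$ and a constant $C_h$, depending only on $h$, with the following properties.*

*(a) Let $A$ be admissible and let $F$ be a central frame. If $A'\in\mathbb R^{d\times M}$ realizes every regular pattern of $A$, then $A'$ is in general position and*
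$$\operatorname{dist}_F(A,A')\le 2^{5-cB}.$$

*(b) There are admissible $A,A'$ with the same type and a common central frame $F$ such that*
$$\operatorname{dist}_F(A,A')\ge 2^{-C_hB\log(2+M/m)}.$$

The two exponents agree up to a constant factor whenever $M=O(m)$. Part (a) needs no randomness, separation or conditioning of the data. An observer who also knows the $d+1$ inputs of the frame can undo the linear map, and so approximates every other input up to a positive scalar.

## 2 Mathematical results

### 2.1 Cross-ratios

Let $A$ be in general position. Any $d+1$ inputs satisfy a linear dependency that is unique up to scale and has no zero coefficient. We call the signs of its coefficients, up to a global sign, the *circuit signs*.

Let $G$ be a set of $d+2$ indices. For $i\in G$, let $\lambda^i$ be the dependency of the inputs in $G\setminus\{i\}$. For distinct $i,j,p,q\in G$, define
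$$\chi_A(i,j;p,q)=\frac{\lambda^i_p\lambda^j_q}{\lambda^i_q\lambda^j_p}.$$
The quadruple is *good* if $\lambda^i_p\lambda^i_q<0$ and $\lambda^j_p\lambda^j_q<0$. In that case $\chi_A>0$, and exchanging $p$ and $q$ gives a good quadruple with value $1/\chi_A$.

**Lemma 2.1.** *Let $A$ be admissible.*

*(i) If $A'$ realizes every regular pattern of $A$, then $A'$ is in general position and has the same circuit signs.*

*(ii) Any four indices of $G$ can be ordered to form a good quadruple. A reordering transforms $\chi_A$ by one of the six classical maps generated by $x\mapsto1/x$ and $x\mapsto1-x$, and this map depends only on the permutation.*

### 2.2 Certificate theorem

**Theorem 2.2 (Certificate theorem).** *Let $h\ge3$. Let $k,n$ be positive integers with $n\le k^2$, put $K=26k+21$, and assume $m\ge\max(K+3,\ 4k+8n+7)$. Let $A$ be admissible, and let $G$ avoid the $K$ highest inputs for some height function. Fix a good quadruple in $G$ and integers $1\le P,Q<2^{kn}$ with $\chi_A<P/Q$.*

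*Then $A$ realizes a regular pattern $S$ with the following property. Every $A'$ in general position that has the circuit signs of $A$ and realizes $S$ satisfies $\chi_{A'}<P/Q$.*

For example, with $n=k^2$, the theorem uses $O(k)$ auxiliary samples and width $O(k^2)$ to compare a cross-ratio with any fraction of two $k^3$-bit integers.

### 2.3 Resolution theorem

**Theorem 2.3 (Resolution theorem).** *Let $A(t)=A_0+tA_1$ be any line in $\mathbb R^{d\times M}$. One can delete at most $T$ values of $t$ so that the type of $A(t)$ is constant on each remaining interval, where*
$$\log T=O_h\big(B\log(2+M/m)\big).$$
*Moreover, at every width one can take $\log T=O(d\log M)$ if $h=1$, and $\log T=O(dM^2)$ if $h=2$.*

Suppose that $t$ is uniform on $[0,1]$ and that an observer knows the line and the type of $A(t)$. Any estimate of $t$ is then within $\delta$ with probability at most $2\delta(T+1)$. So the limit applies even to an observer who knows all but one coordinate of the data. The last assertion shows that, for $d=o(M)$, three hidden layers are necessary for the exponent $M^3$.

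Sannai [13] observed that some components of the singular set do not depend on the samples. The list of pieces, in contrast, varies enormously with them.

**Corollary 2.4.** *For $h\ge3$ and $B$ larger than an absolute constant, admissible training sets have $2^{\Omega(dMB)}$ different types.*

For $m\ge M^2$ this is $2^{\Omega(dM^4)}$. With one hidden layer there are only $2^{O(d^2M\log M)}$ types, by the count of order types [1, 7].

### 2.4 Rigidity of the singular set

Let $\Sigma(A)\subset\mathbb R^N$ be the set of weights with no neighbourhood on which $E$ is $C^\infty$. The singular set $\operatorname{Sing}(X)$ of the loss surface $X$ is the part of $X$ lying over $\Sigma(A)$.

A *path* is a choice of one node in each hidden layer. Let $\Pi(A,w)$ be the set of pairs $(i,\gamma)$ such that every node of the path $\gamma$ is active on $a_i$.

**Theorem 2.5 (Structure theorem).** *Suppose the inputs lie in an open half-space. Then $w\notin\Sigma(A)$ if and only if $\Pi$ is constant on a neighbourhood of $(A,w)$. In particular, $\Sigma(A)$ does not depend on the labels.*

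Thus the kinks caused by different samples never cancel.

**Corollary 2.6 (Rigidity).** *Let $h\ge3$. Let $(A_t)_{0\le t\le1}$ be a continuous family of training inputs, each in an open half-space, with $A_0$ admissible and $F$ central for $A_0$. Assume one of the following.*

*(i) There is a continuous family of homeomorphisms $\Phi_t$ of $\mathbb R^N$ with $\Phi_0=\mathrm{id}$ and $\Phi_t(\Sigma(A_0))=\Sigma(A_t)$.*

*(ii) The number of patterns without zero entries realized by $A_t$ is constant.*

*Then $\operatorname{dist}_F(A_0,A_1)\le2^{5-cB}$.*

By (ii), once $B$ is large, the number of regions of a deep network is not constant on data in general position. This contrasts with the formula for one hidden layer in [10].

### 2.5 An algorithm to reconstruct training samples

Given the type of an unknown admissible $A$, find an admissible $A'$ of the same type. This is a semi-algebraic condition with integer coefficients, so quantifier elimination produces such an $A'$ in finite time. Choose a central frame $F$ of $A'$ and output the vectors $\hat a_i'$. Theorem 1.1(a), with the roles of $A$ and $A'$ exchanged, bounds the error. We make no claim of efficiency.

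## 3 Sketch of proofs

Complete proofs are in the appendix.

### 3.1 Theorems 2.2 and 1.1(a)

In the first layer, every node has constant sign on $G$. The layer is then linear on $G$ and preserves its dependencies. At the same time it makes $K$ other samples linearly independent, so the second layer can send them to arbitrary nonnegative vectors.

A pattern prescribes only the supports of these vectors. Their entries provide order $k^2$ unknown positive numbers, which we call registers. The sign conditions on one node of the third layer can force one register to be smaller, or larger, than a sum of about $k$ others. A constant number of such nodes carry out one step of Horner's rule in base $2^k$. After $n$ steps we have multiplied by an integer of $kn$ bits.

All constraints are strict inequalities, oriented so that slack never helps a false claim. Two nodes of the second layer feed the cross-ratio into the computation.

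### 3.2 Theorems 2.3 and 1.1(b)

Each connected set of pairs $(t,w)$ with a given pattern projects to an interval of values of $t$. It suffices to count these sets.

In a wide network, $M$ nodes span the activations of each layer. The patterns available to the other nodes are determined by the signs of $2^{O(M)}$ minors. This leaves $O_h(M^2)$ variables and hence $2^{O_h(M^3)}$ intervals.

## 4 Conclusion

Concealing the equations of the singular set does not protect the training inputs of a deep ReLU network. The list of polynomial pieces already determines their projective configuration. For $M=O(m)$ we found the number of leaked bits per coordinate up to a constant factor.

These are asymptotic statements about information. We have not optimized the constants, and we do not give a practical attack. Three questions remain open:

- Is the factor $\log(2+M/m)$ needed when $M\gg m$?
- What is the exact exponent for two hidden layers?
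- Does a single homeomorphism between two singular sets, without an isotopy, force the inputs to be close after a permutation?

## Appendix

### A.1 Proof of Lemma 2.1

(i) Let $J$ be a set of $d+1$ indices, with dependency $\lambda$ in $A$. The value vectors of linear functionals on these inputs fill $\lambda^\perp$. Hence they attain every sign vector in $\{\pm\}^J$ except $\pm\operatorname{sign}\lambda$.

Each attained sign vector is part of a regular pattern. Indeed, perturb the functional so that it vanishes on no input, and use it as one node of the first layer. Use $\ell$ for the other nodes of that layer, and set all later weights to $1$. So $A'$ attains all these sign vectors too.

Let $\lambda'$ be any nonzero dependency of $A'$ on $J$. A vector in $\{\pm\}^J$ that agrees with $\operatorname{sign}\lambda'$ on the support of $\lambda'$ is not attained by $A'$, so it equals $\pm\operatorname{sign}\lambda$. If $\lambda'$ had a zero entry, two such vectors would differ in exactly one place, which is impossible. Hence $\operatorname{sign}\lambda'=\pm\operatorname{sign}\lambda$. Since $J$ and $\lambda'$ were arbitrary, both claims follow.

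(ii) The dependencies on $G$ form a plane. Choose a basis $\lambda,\mu$ and put $a_r^*=(\lambda_r,\mu_r)$ for $r\in G$. By general position these vectors are pairwise independent, and we may take $\lambda^i_r=\det(a_i^*,a_r^*)$. Thus $\chi_A$ is the classical cross-ratio of four points of a projective line, which gives the transformation rule.

For four given indices, arrange the eight rays $\pm a_r^*$ in circular order. Some two consecutive rays have the form $a_p^*$ and $-a_q^*$, and necessarily $p\ne q$. They lie on the same side of the line through $a_i^*$, and also of the line through $a_j^*$, where $i,j$ are the other two indices. So $(i,j;p,q)$ is good. ∎

### A.2 Proof of Theorem 2.2

Let $(i,j;p,q)$ be the good quadruple. We call the $K$ highest samples *auxiliary*.

**Step 1: forms and registers.** The preactivation of a third-layer node on a sample is a linear form in the weights of that node. Its coefficients are the corresponding column of $H_2$. We use the same letter for a second-layer node and for the variable that multiplies its output. A pattern prescribes which variables occur in each form, and their coefficients are positive.

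We use the following *banks*, each with a number of rows and columns:

- a comparison bank, numbered $0$, of size $3k\times3k$;
- a main bank of size $3k\times3k$;
- a data bank of size $2\times2$;
- $2k+2$ banks of size $1\times1$.

The *working nodes* of the second layer are $u$, $s$, one node $\pi_\beta$ for each bank $\beta$, and one node $v_{\beta b}$ for each column $b$ of $\beta$. There are $10k+11$ of them.

We require one sample for each of the forms below. Only the supports of the forms are prescribed.

| Name | Form | Number |
|---|---|---|
| unit | each working variable alone | $10k+11$ |
| sum | $s+\sum_{\beta\ne0}\pi_\beta$ | $1$ |
| gain $e$, for $e=0,1,2$ | $s+\Gamma_e\pi_0$, with $\Gamma_0=1$ | $3$ |
| link $(\beta,b)$ | $\pi_\beta+v_{\beta b}$ | $8k+4$ |
| row $(\beta,r)$ | $u+\sum_bv_{\beta b}/x_{\beta rb}$ | $8k+4$ |

The two rows of the data bank are the samples $p$ and $q$. The other $26k+21=K$ forms are assigned to the auxiliary samples.

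Any forms with these supports can be brought to the displayed shape by positive rescalings of variables and forms. First rescale the $\pi_\beta$ with $\beta\neq0$ using the sum form. Then rescale $\pi_0$ using gain $0$, and the $v_{\beta b}$ using the links. Finally rescale the forms. These operations do not change which sign conditions are solvable.

They define positive numbers $\Gamma_1,\Gamma_2$ and $x_{\beta rb}$. We call the latter *registers*. Let $v$ be the first column node of the data bank, and let $t_p,t_q$ be the two registers in that column. If $U_r,V_r$ are the preactivations of $u,v$ on sample $r$, then
$$\frac{t_q}{t_p}=\frac{U_qV_p}{U_pV_q}.\tag{1}$$

**Step 2: one node makes one comparison.** A *legal sum* is a nonempty sum of registers from distinct banks other than bank $0$. Let $\sigma$ be a legal sum, let $\xi$ be a register of bank $0$, and let $e\in\{0,1,2\}$. Consider the condition $u>0$ together with the following sign conditions.

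1. For each register $x_{\beta rb}$ in $\sigma$, row $(\beta,r)$ is negative, link $(\beta,b)$ is positive, and $v_{\beta b'}>0$ for $b'\ne b$.
2. For the register $\xi$, the corresponding conditions hold with the opposite signs.
3. The sum form is negative, gain $e$ is positive, and $\pi_\beta>0$ for each bank $\beta\ne0$ not used in $\sigma$.

Each of these prescribes the sign of a form in the table. We claim that they are solvable if and only if $\sigma<\Gamma_e\xi$.

Condition 1 gives $x_{\beta rb}u<-v_{\beta b}<\pi_\beta$. Condition 2 gives $\pi_0<\xi u$ in the same way. With condition 3 we obtain
$$\sigma u<\sum_{\beta\text{ used in }\sigma}\pi_\beta<-s<\Gamma_e\pi_0<\Gamma_e\xi u .\tag{2}$$
So solvability implies $\sigma<\Gamma_e\xi$.

Conversely, assume $\sigma<\Gamma_e\xi$ and put $u=1$. For each register in $\sigma$, choose $x_{\beta rb}<-v_{\beta b}<\pi_\beta$ with small gaps. Do the same in the reverse order for $\xi$. Then choose $s$ to satisfy (2). Give the remaining variables sufficiently small values with the required signs. This solves the conditions.

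If all the signs in conditions 1–3 are reversed, keeping $u>0$, the same argument shows solvability exactly when $\sigma>\Gamma_e\xi$.

An *instruction* is an inequality
$$\sigma/\Gamma_e<\sigma'/\Gamma_{e'}$$
between legal sums. We implement it with a fresh register $\xi$ of bank $0$ and two third-layer nodes, which express $\sigma<\Gamma_e\xi$ and $\sigma'>\Gamma_{e'}\xi$. If both nodes have the required signs, the instruction holds. If the instruction holds, a suitable $\xi$ makes both sets of conditions solvable.

**Step 3: multiplication by $P$ and $Q$.** Write $P$ in base $2^k$ with digits $P_1,\dots,P_{n'}$, where $P_1\ne0$ is the leading digit and $n'\le n$. Write $P_\nu=\sum_{b\in J_\nu}2^b$ with $J_\nu\subset\{0,\dots,k-1\}$.

Take registers $c_0,\dots,c_k$ from $k+1$ of the $1\times1$ banks, and registers $z_\nu,z_\nu'$ from the main bank. Impose the instructions
$$
\begin{aligned}
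c_b&<t_p+c_0+\dots+c_{b-1} &&(0\le b\le k),\\
t_p&<c_k/\Gamma_1,\\
z_1&<\textstyle\sum_{b\in J_1}c_b,\\
z_\nu'/\Gamma_1&<z_{\nu-1},\qquad z_\nu<z_\nu'+\textstyle\sum_{b\in J_\nu}c_b&&(2\le\nu\le n').
\end{aligned}\tag{3}
$$
By induction they imply $c_b<2^bt_p$, then $\Gamma_1<2^k$, and finally $z:=z_{n'}<Pt_p$.

Each instruction in (3) bounds one new unknown from above by a positive continuous function of the earlier ones. Equality throughout would give $z=Pt_p$. So for any $t_p>0$ there are positive solutions with $z$ arbitrarily close to $Pt_p$.

Take a second copy of (3), on fresh registers, with $(Q,t_q,\Gamma_2)$ in place of $(P,t_p,\Gamma_1)$ and every inequality reversed. Its last register satisfies $\tilde z>Qt_q$, and it can be arbitrarily close to $Qt_q$. Add the instruction $\tilde z<z$. For given $t_p,t_q>0$ we conclude:
$$\text{the instructions have a positive solution}\iff t_q/t_p<P/Q.\tag{4}$$

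There are at most $2k+4n+3\le9k^2$ instructions, and fewer than $4n$ main registers are used. So the banks are large enough, and at most $4k+8n+6$ third-layer nodes are needed.

**Step 4: reading the cross-ratio.** Put $\lambda=\lambda^i$ and $\mu=\lambda^j$. Since the quadruple is good, we can normalize them so that $\lambda_p>0>\lambda_q$ and $\mu_q>0>\mu_p$. We require
$$
\begin{aligned}
U_q&>0,& \operatorname{sign}U_r&=\operatorname{sign}\lambda_r\quad(r\in G\setminus\{i,q\}),\\
V_p&>0,& \operatorname{sign}V_r&=\operatorname{sign}\mu_r\quad(r\in G\setminus\{j,p\}).
\end{aligned}\tag{5}
$$
Suppose that $U$ and $V$ are linear functions of the input on $G$. Then
$$|\lambda_q|U_q=\sum_{r\in G\setminus\{i,q\}}|\lambda_rU_r|>\lambda_pU_p,$$
because the sum has $d\ge2$ positive terms. Likewise $|\mu_p|V_p>\mu_qV_q$. By (1),
$$t_q/t_p>\chi_A.\tag{6}$$

This bound can be approached. The inputs in $G\setminus\{i,q\}$ form a basis, so there is a linear functional $\varphi$ with $\varphi(a_p)=1$ and value $\varepsilon\operatorname{sign}\lambda_r$ on each other member $a_r$ of this basis. Then $\varphi(a_q)\to\lambda_p/|\lambda_q|$ as $\varepsilon\to0$. Define $\psi$ from $\mu$ in the same way, with $p$ and $q$ exchanged.

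Since $\chi_A<P/Q$, for small $\varepsilon>0$ the values $U_r=\varphi(a_r)$ and $V_r=\psi(a_r)$ satisfy (5) and give $t_q/t_p<P/Q$. Perturb $\varphi$ and $\psi$ so that, in addition, they vanish on no input.

**Step 5: construction of $S$.** We choose weights for $A$. Let $\theta/\ell$ be the height function.

*First layer.* Use $K$ nodes $\theta-\tau\ell$, with one threshold $\tau$ in each gap between the $K+1$ greatest heights. They are negative on all non-auxiliary samples. Their outputs on the auxiliary samples form an invertible triangular matrix.

Use two more nodes $\varphi+C\ell$ and $\psi+C\ell$, with $C$ so large that both are positive on all inputs. Use $\ell$ for the remaining nodes, of which there is at least one.

A second-layer preactivation can now equal any element of $\operatorname{span}(\varphi,\psi,\ell)$ on the non-auxiliary samples, while taking arbitrary values on the auxiliary ones.

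*Second layer.* On the non-auxiliary samples, give $u$ the preactivation $\varphi$, give $v$ the preactivation $\psi$, and give the second column node of the data bank the preactivation $\ell$. Give every other node the preactivation $-\ell$ there. The samples $p,q$ then have the required supports.

By (4), choose $\Gamma_1,\Gamma_2$ and the registers outside the data bank so that all comparisons hold. Unused registers among these are set to $1$. On each auxiliary sample, prescribe the coefficients of its form as preactivations, and prescribe $-1$ at the nodes outside its support. Every sample now has an active second-layer node.

*Later layers.* Choose the third-layer nodes as in Step 2. Their conditions are open and no column of $H_2$ is zero, so we can arrange that they vanish on no sample. Give the remaining third-layer nodes, of which there is at least one, and all later nodes the weights $(1,\dots,1)$.

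Let $S$ be the resulting pattern. It is regular.

**Step 6: what $S$ implies.** Let $A'$ be as in the theorem, and take any weight that realizes $S$ on $A'$. Every first-layer node has constant sign on $G$. Hence the second-layer preactivations on $G$ are linear functions of the inputs $a_r'$.

The circuit signs of $A'$ are those of $A$, so (5) holds for the dependencies of $A'$. Define the registers of this realization by Step 1. Then (6) gives $\chi_{A'}<t_q/t_p$. By Step 2 all instructions hold, so (4) gives $t_q/t_p<P/Q$. ∎

### A.3 Proof of Theorem 1.1(a)

By Lemma 2.1(i), $A'$ is in general position and has the circuit signs of $A$. Put
$$r=\min(m,M),\qquad k=\lfloor r/200\rfloor,\qquad n=\min(k^2,\lfloor m/16\rfloor).$$
Then $K\le47k\le r/4$, and the width conditions of Theorem 2.2 hold. With $c=400^{-3}$,
$$kn\ge c\min(r^3,rm)=cB .$$
We prove $\operatorname{dist}_F(A,A')\le16\eta$, where $\eta=2^{1-kn}$. The distance is at most $2$, so we may assume $\eta\le1/8$.

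Fix $i\notin F$ and put $G=F\cup\{i\}$. Since $F$ is central, $G$ avoids the $K$ highest or the $K$ lowest inputs. After replacing $\theta$ by $-\theta$ if necessary, Theorem 2.2 applies to $G$.

*Good quadruples.* Take a good quadruple in $G$ with $x=\chi_A\le1$, and put $x'=\chi_{A'}>0$ and $Q=1/\eta$. The theorem, applied with $P=\lfloor Qx\rfloor+1$, gives $x'<x+\eta$.

If $x>\eta$, put $P'=\lceil Qx\rceil-1\ge1$. Apply the theorem to the quadruple with its last two indices exchanged, for which $1/x<Q/P'$. This gives $x'>P'/Q\ge x-\eta$. If $x\le\eta$, then $x'>x-\eta$ is trivial. Hence $|x-x'|\le\eta$.

*Other quadruples.* Take any quadruple in $G$, with values $\rho$ for $A$ and $\rho'$ for $A'$, and assume $|\rho|\le1$. By Lemma 2.1(ii), $\rho=f(x)$ and $\rho'=f(x')$ for a good quadruple as above and one of the six maps $f$.

The map $f$ is fractional linear with determinant $\pm1$. Up to sign, its numerator and denominator are two of $1,x,1-x$. Since $|\rho|\le1$, the denominator at $x$ is the larger of the two in absolute value, so it is at least $1/2$ in absolute value. At $x'$ it is at least $1/4$ in absolute value. Therefore
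$$|\rho-\rho'|\le8\eta.\tag{7}$$

*Coordinates.* Write $a_i=\sum_{j\ge1}\alpha_ja_{f_j}$ and $a_{f_0}=\sum_{j\ge1}\beta_ja_{f_j}$. Then $(ga_i)_j=\alpha_j/|\beta_j|$, and for $p\ne q$,
$$\left|\frac{(ga_i)_p}{(ga_i)_q}\right|=\left|\frac{\alpha_p\beta_q}{\alpha_q\beta_p}\right|=|\chi_A(f_0,i;f_p,f_q)| .$$
The signs of the $\alpha_j$ and $\beta_j$ are determined by the circuit signs, so they are the same for $A'$.

Choose $q$ to maximize $|(ga_i)_q|$, and let $g'$ be the normalizing map of $A'$. By (7), the vector $g'a_i'/|(g'a_i')_q|$ is within $8\eta$ of $\hat a_i$. Its norm lies in $[1,1+8\eta]$, so it is also within $8\eta$ of $\hat a_i'$. Thus $\|\hat a_i-\hat a_i'\|_\infty\le16\eta$. For $i\in F$ we have $\hat a_i=\hat a_i'$. ∎

### A.4 Proof of Theorem 2.3

We use the following theorem of Basu, Pollack and Roy [3]. Given $s$ real polynomials of degree at most $D$ in $\nu$ variables, the sets on which their signs in $\{-,0,+\}$ are constant have in total at most
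$$\sum_{j=0}^{\nu}\binom sj4^jD(2D-1)^{\nu-1}\ \le\ R:=\big(8eD(1+s/\nu)\big)^{\nu}$$
connected components. Note that $R$ increases with $\nu$, $s$ and $D$.

Suppose that $s$ functions of $\nu$ variables, one of which is $t$, are divided into $h$ stages. Suppose also that the functions of each stage are polynomials of degree at most $D$ once the signs of the earlier stages are fixed.

For fixed signs of the first $l-1$ stages, each set with prescribed signs in the first $l$ stages is a sign condition on one fixed family of polynomials. By induction, the sets with prescribed signs in all stages have at most $R^h$ components in total.

Each component projects onto an interval of the $t$-axis. After deleting at most $2R^h$ endpoints, the set of sign lists attainable at $t$ is therefore locally constant. We apply this in three ways.

**The case $m\le M$.** The variables are $t$ and the hidden weights, and stage $l$ consists of the entries of $Z_l$. We have $\nu\le2hm^2$, $s=hmM$ and $D\le h+1$. Hence $\log T=O_h(m^2\log(2+M/m))$.

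**The bound $mM$ for $m>M$.** For any weight, some $M$ rows of $H_l$ span its row space. We can replace $W_{l+1}$ by a matrix that reads only these rows, without changing $Z_{l+1}$.

There are at most $2^{hm}$ choices of rows in all layers. For each choice, $\nu\le1+hmM$, $s=hmM$ and $D\le h+1$. The type is the union of the resulting sets of patterns, so $\log T=O_h(mM)$.

**The bound independent of the width.** Let $m\ge M$. Consider a *narrow* network of width $M$ with $h-1$ hidden layers. Its *record* consists of the signs of $Z_1,\dots,Z_{h-1}$ and the signs of all minors of $H_0,\dots,H_{h-1}$.

The signs of the minors of a matrix determine the sign vectors in its row space. Indeed, they identify a row basis and its chirotope, and a chirotope determines its covectors [5, Chapter 3].

We claim that $A$ realizes a pattern $S$ of width $m$ if and only if one can select $M$ nodes in each layer $l<h$, and a record attainable on $A$, such that:

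- the selected rows of $S$ are the recorded signs of $Z_1,\dots,Z_{h-1}$;
- for $1\le l\le h$, each row of $S$ in layer $l$ is a sign vector of the row space of the narrow $H_{l-1}$.

For necessity, select spanning rows as above. For sufficiency, place the narrow network on the selected nodes and let every other node read only from them.

So the set of attainable records determines the type at every width $m\ge M$. It also determines the types at smaller widths, which correspond to patterns padded with zero rows.

Take all the minors as the last stage. For $h\ge2$,
$$\nu\le1+dM+(h-2)M^2,\qquad s\le h(M^2+4^M),\qquad D\le hM .$$
Hence $\log T=O_h(\nu M)$. This is $O_h(M^3)$ in general and $O(dM^2)$ for $h=2$. For $h=1$ we have $\nu=1$, $s\le\binom{M+d}{d}$ and $D\le d$, so $\log T=O(d\log M)$. ∎

### A.5 Proof of Theorem 1.1(b) and Corollary 2.4

Let $\ell$ be the sum of the coordinates, and let $\theta$ be generic. The function $\theta/\ell$ is bounded on the nonzero vectors of the nonnegative orthant. It is unbounded in both directions on $\{\ell>0\}$.

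Let the frame $F$ consist of $(1,\dots,1),e_1,\dots,e_d$. In $\{\ell>0\}$, choose $\lfloor M/4\rfloor$ generic inputs higher than the whole orthant, and as many that are lower. Place the remaining $M_0\ge M/4-1$ inputs in $\{1\}\times(0,1)^{d-1}$.

For generic positions, $A$ is admissible and $F$ is central. Each of the last $M_0$ inputs satisfies $\hat a_i=a_i$.

Let the second coordinate $t$ of one of these inputs vary in $(0,1)$. Admissibility and centrality persist for all but finitely many $t$, and
$$\operatorname{dist}_F(A(t),A(t'))=|t-t'|.$$
By Theorem 2.3, the type is constant on a subinterval of length at least $1/(T+1)$. Two generic points near its ends prove Theorem 1.1(b).

For the corollary, let all $(d-1)M_0$ free coordinates range over a generically shifted grid of spacing $2^{6-cB}$. By Theorem 1.1(a), distinct grid points have distinct types. There are at least $\lfloor2^{cB-6}\rfloor^{(d-1)M_0}$ grid points. ∎

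### A.6 Proof of Theorem 2.5 and Corollary 2.6

The output on a sample is the sum of the contributions of its active paths. Hence $E(w)=E_{\Pi(A,w)}(w)$, where each $E_\Pi$ is a polynomial of degree at most $2h+2$. If $\Pi$ is locally constant, then $E$ is locally a polynomial. The converse needs two observations.

*First, if $\Pi\subsetneq\Pi'$, then $E_\Pi\ne E_{\Pi'}$.* Fix a path $\gamma$. In the polynomial $E_\Pi$, give the first node of $\gamma$ a variable weight vector $y$. Set the other weights along $\gamma$, and one output weight leaving its last node, to $1$. Set all remaining weights to $0$. The quadratic part of the result is
$$\tfrac12\sum_{i:(i,\gamma)\in\Pi}\langle y,a_i\rangle^2 .$$
Its trace increases strictly when pairs $(i,\gamma)$ are added.

*Second, the value $\Pi(A,w)$ is attained on open sets arbitrarily close to $w$.* For $l=h,h-1,\dots,2$ in turn, subtract a small $\varepsilon_l>0$ from every entry of $W_l$. Then subtract $\varepsilon_1\ell$ from every row of $W_1$. Choose each $\varepsilon_l$ so that all currently nonzero preactivations keep their signs.

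Every preactivation that was zero at $w$, and whose node had a nonzero input vector there, becomes negative. If $(i,\gamma)\notin\Pi(A,w)$, the first inactive node of $\gamma$ has a nonzero input vector on sample $i$. That node is therefore strictly negative after the perturbation. Active paths stay active, and all these conditions are open.

Now let $w\notin\Sigma(A)$. Choose a ball $O$ around $w$ on which $E$ is smooth and $\Pi(A,\cdot)\supseteq\Pi(A,w)$. The level sets of $\Pi(A,\cdot)$ are semi-algebraic, so the union of their interiors is dense. Hence all derivatives of $E$ of order $2h+3$ vanish on $O$, and $E$ is a single polynomial there.

By the second observation this polynomial is $E_{\Pi(A,w)}$. By the first, no larger set of pairs is attained on an open subset of $O$. An active path stays active under small perturbations, so no larger set is attained anywhere in $O$.

Finally, any $a_i'$ near $a_i$ equals $g_ia_i$ for some $g_i$ near the identity. Replacing $a_i$ by $a_i'$ has the same effect on this sample as replacing $W_1$ by $W_1g_i$. So $\Pi$ is constant near $(A,w)$. This proves Theorem 2.5.

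For the corollary, by Theorem 1.1(a) it suffices to show that $A_1$ realizes every regular pattern $S$ of $A_0$.

Assume (i), and let $w$ realize $S$ on $A_0$. Then $w\notin\Sigma(A_0)$, so $\Phi_t(w)\notin\Sigma(A_t)$ for all $t$. By Theorem 2.5, $\Pi(A_t,\Phi_t(w))$ is locally constant in $t$, and hence constant.

Every sample has an active path, so a node is active on a sample exactly when it lies on one of that sample's active paths. Thus the pattern of $\Phi_1(w)$ on $A_1$ has the same positive entries as $S$. All input vectors of all layers are nonzero, so the perturbation above makes any zero entries negative. This realizes $S$.

Assume (ii). A pattern without zero entries remains realizable under small changes of the data. If the number of such patterns is constant, their set is therefore locally constant in $t$, and hence constant. ∎
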